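# COVERING A TREE BY SUBTREES WITH BOUNDED FORKS

Claude

*Autonomous unpublished manuscript*

A family of subtrees of a tree has fork number at most $k$ if the two differences of any two members can be separated by deleting $k$ edges. For each fixed $k$, a polynomial-time algorithm is given that approximates a minimum weight cover within a factor $2^{O(k)}$. For large fixed $k$, a factor of order $2^k/k$ is shown to be unattainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The linear programming relaxation has an unbounded integrality gap already for $k=3$.

## 1. Introduction

Let $R$ be a tree on a set $V$ of $n$ vertices, and let $\mathcal F$ be a family of $m$ subtrees with rational costs $c(T)\ge 0$. We study the covering problem

$$
(C)\qquad
\begin{aligned}
&\min \sum\{c(T)x(T): T\in\mathcal F\}\\
&\sum\{x(T):T\ni v\}\ge 1\quad (v\in V),\qquad x(T)\in\{0,1\}\quad(T\in\mathcal F).
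\end{aligned}
$$

Every set covering problem can be put in this form. Bárány, Edmonds and Wolsey [5] solved $(C)$ in polynomial time for *fork-free* families, by turning covers into partitions. We determine, up to a constant in the exponent, how fast the problem becomes harder when forks are allowed.

The *fork number* of two subtrees $S,T$ is the least number of edges of $R$ whose deletion separates $S\setminus T$ from $T\setminus S$. The fork number of $\mathcal F$ is the maximum over its pairs. Two subtrees have no fork in the sense of [5] exactly when the smallest subtrees containing their two differences are disjoint. So the fork-free families are those of fork number at most 1.

Our algorithm applies to the more general plant location problem

$$
(L)\qquad \min\{c(A)+d(A):\emptyset\ne A\subseteq\mathcal F\},\qquad d(A)=\sum_{v\in V}\min_{T\in A}d(T,v).
$$

Here $\mathcal F$ is any set of $m$ plants, $c(A)$ is the total cost of the plants in $A$, and $d(T,v)\in[0,\infty]$ is the cost of serving $v$ from $T$. No triangle inequality is assumed. The fork number of $S,T$ is now the least number of edges separating $\{v:d(S,v)<d(T,v)\}$ from $\{v:d(S,v)>d(T,v)\}$. We recover $(C)$ by taking $d(T,v)=0$ on $T$ and $\infty$ elsewhere. We always assume that the optimum is finite.

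Our first result (Theorem 6) is a deterministic polynomial-time $2^{O(k)}$-approximation for $(L)$, and hence for $(C)$, when the fork number is at most a fixed $k$.

This includes several geometric covering problems, such as covering points by regions lying below curves that pairwise meet a bounded number of times. Chan and Grant [7] solved that problem exactly for curves that are defined on the whole line and meet at most twice. They proved it APX-hard for line segments and for cubics. The best ratios known to us for these cases come from the methods of Clarkson and Varadarajan [9], Varadarajan [17] and Chan, Grant, Könemann and Sharpe [8]. These ratios grow with the inverse Ackermann function $\alpha$; for segments the ratio is $O(\log\alpha(m))$. Theorem 6 replaces them by constants.

The methods just mentioned compare a cover with the linear programming relaxation, as does the recent constant ratio for regions of bounded piercing complexity [4]. Our second result (Theorem 8) shows that no such comparison can prove Theorem 6. For fork number 3 the integrality gap can be $\Omega(\log\alpha(m))$.

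Our third result (Theorem 10) shows that exponential dependence on $k$ is necessary. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio for $(C)$ is $\Omega(2^k/k)$, even with unit costs. Under this assumption the approximation threshold is therefore $2^{\Theta(k)}$.

Section 2 collects three lemmas. Section 3 shows how to replace a small set of unknown plants, using a theorem of Bárány and Lehel [6] on covering by boxes. Section 4 builds the general algorithm from this. The two lower bounds are proved in Sections 5 and 6, and Section 7 returns to geometry.

## 2. Ordering the vertices and the plants

Throughout Sections 2–4 the fork number is at most $k\ge1$, and $s=2k$. The symbol $\log$ denotes the binary logarithm.

The first lemma lets us treat plants as curves. Related representations of hypergraphs by curves appear in [1].

**Lemma 1.** *In polynomial time one can number the vertices $1,\dots,n$ and find linear orders $<_v$ on $\mathcal F$, one for each $v\in V$, such that*

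a) *$S<_vT$ implies $d(T,v)\le d(S,v)$;*

b) *each pair of plants is ordered differently by $<_v$ and $<_{v+1}$ for at most $s$ values of $v$.*

**Proof.** Number the vertices in depth-first order. The vertices below any edge form an interval. Hence, for any $k$ edges, $V$ splits into at most $2k+1$ intervals, each lying in one component of the tree with those edges deleted. It follows that the comparison of $d(S,v)$ with $d(T,v)$, ignoring ties, reverses at most $2k$ times as $v$ increases.

Put $S<_vT$ if the sequence
$$d(T,v),\ d(T,v-1),\dots,d(T,1),\ d(T,v+1),\dots,d(T,n)$$
is lexicographically smaller than the corresponding sequence for $S$. Break complete ties by a fixed order. Then a) holds, and the order of a pair changes only at one of the reversals just counted. ∎

We call the place between $v$ and $v+1$ a *gap*. Two plants *cross* at a gap if their order changes there, and $T$ is *higher* than $S$ at $v$ if $S<_vT$. Put
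$$p=2^{4s+4},\qquad \gamma(t)=4\lceil\log(2st^2)\rceil^s,\qquad q=\gamma(\gamma(\gamma(\gamma(m)))).$$
For fixed $s$ and $m\to\infty$ we have $q=O((\log\log\log\log m)^s)$.

**Lemma 2.** *Let $\emptyset\neq A\subseteq\mathcal F$, let $J$ be an interval, and let $\operatorname{top}(v)$ be the highest member of $A$ at $v$. In polynomial time one can partition $J$ into intervals $J_j$ so that the sets $A_j=\{\operatorname{top}(v):v\in J_j\}$ satisfy*
$$|A_j|\le q,\qquad \sum_j|A_j|\le p|A|.$$
*Moreover, $J$ can be partitioned into at most $spq|A|$ intervals on which $\operatorname{top}$ is constant.*

**Proof.** We begin with a standard estimate for Davenport–Schinzel sequences (see [14]). Suppose a word on $t$ letters has no alternating subsequence $abab\dots$ of length $s+2$. Cut it into $b\le2^L$ consecutive factors, where $L\ge1$. Let $\psi$ be the sum, over the factors, of their numbers of distinct letters. Then
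$$\psi\le 2^st+bL^s.\tag{1}$$

For $s=0$ there is at most one letter, so (1) holds. For $s\ge1$, place the factors in order at the leaves of a binary tree of height at most $L$. Assign each letter to the lowest node that has all its occurrences below it. A letter assigned to a leaf contributes 1 to $\psi$.

Consider an inner node $u$ with $b_u$ leaves below it and $t_u$ assigned letters. Each of these letters occurs under both children of $u$. They therefore have no alternation of length $s+1$ under either child, since it could be extended under the other. By induction they contribute at most $2\cdot2^{s-1}t_u+b_uL^{s-1}$. As $\sum b_u\le bL$, we obtain (1).

Now consider the word $\operatorname{top}(v)$, $v\in J$, with $t=|A|$. It has no alternation of length $s+2$, and it changes letter at most $s\binom t2$ times. Cut it greedily into longest factors with at most $\gamma(t)$ distinct letters. The number $b$ of factors is at most $2^L$, where $L=\lceil\log(2st^2)\rceil$. All factors but the last have exactly $4L^s$ distinct letters. If $b\ge2$, then $bL^s\le2(b-1)L^s\le\psi/2$, and (1) gives $\psi\le2^{s+1}t$. This bound also holds if $b=1$.

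Repeat the cutting inside each factor, with $A$ replaced by the letters of that factor. Four rounds in all prove the first assertion. Finally, $\operatorname{top}$ has at most $1+s\binom{|A_j|}2\le sq|A_j|$ runs on $J_j$. ∎

The next lemma is an algorithmic form of the theorem of Bárány and Lehel [6]. The proof uses the tournament method of [2] and [15].

**Lemma 3.** *Given $t$ linear orders on a finite set $X$, one can find in time $2^{2^{O(t)}}|X|^{O(1)}$ a subset $N$ of size $2^{2^{O(t)}}$ with the following property. For each $x\in X$ there are $y,z\in N$ such that, in each of the orders, at least one of $y,z$ is greater than or equal to $x$.*

**Proof.** For $x\ne y$ let $E(y,x)\subseteq\{1,\dots,t\}$ be the set of orders in which $y$ exceeds $x$. Let $\mathcal S$ contain exactly one set from each complementary pair of subsets of $\{1,\dots,t\}$. Say that $y$ *beats* $x$ if $E(y,x)\in\mathcal S$. This defines a tournament.

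The associated skew-symmetric matrix game has value zero. By linear programming we can thus find a probability measure on $X$ under which, for every $x$, the elements beating $x$ weigh at least as much as those beaten by $x$. So $x$ and the elements beating it have total measure at least $1/2$.

Cut each order greedily into intervals, called *slabs*, each of which is a singleton or has measure less than $1/(2t)$. Two consecutive slabs have measure at least $1/(2t)$, so there are at most $4t+1$ slabs per order. Form $N_{\mathcal S}$ by taking one element from each nonempty intersection of $t$ slabs, one from each order.

If $x\notin N_{\mathcal S}$, none of its slabs is a singleton, so their union has measure less than $1/2$. Some $y$ outside this union beats $x$. The element of $N_{\mathcal S}$ lying in the same slabs as $y$ also beats $x$.

Let $N$ be the union of the $2^{2^{t-1}}$ sets $N_{\mathcal S}$. If $x\in N$, take $y=z=x$. Otherwise the family $\{E(y,x):y\in N\}$ meets every $\mathcal S$. It therefore contains a complementary pair, which gives $y$ and $z$. ∎

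## 3. Replacing a small set of plants

Fix an interval $K$, a plant $B$, a family $\mathcal G\subseteq\mathcal F$ and a number $\delta>0$. Suppose we have a table of values $f(I,T)\in[\delta,\infty]$, for intervals $I\subseteq K$ and plants $T$, such that
$$f(I,T)\le f(I,S)\quad\text{if } S\le_vT\text{ for all }v\in I,\tag{2}$$
$$f(I_1,T)+f(I_2,T)\le f(I,T)+2\delta\quad\text{if a gap splits } I \text{ into } I_1,I_2.\tag{3}$$

An *$A$-partition* is a partition of $K$ into intervals, called *pieces*, each labelled by a plant of $A\cup\{B\}$. Its *value* is the sum of $f(I,T)$ over its labelled pieces $(I,T)$. The least value, $\operatorname{val}(A)$, is found by a shortest path computation.

The following algorithm has integer parameters $Q,r,D$. Write $r'=r+5sQ$. Whenever it is told to choose, it branches over all possibilities.

**The branching algorithm**

Start with $A=\emptyset$. Choose a number of rounds between $0$ and $Q$, and perform the following steps in each round.

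i) Choose a cost $w$ occurring in $\mathcal G$, and put $\mathcal G_w=A\cup\{B\}\cup\{T\in\mathcal G:c(T)\le w\}$. Compute an optimal $\mathcal G_w$-partition and call its pieces *cells*. Abandon the branch if there are more than $D+10sQ$ cells.

ii) Choose at most $2r'$ of the gaps between cells. They cut $K$ into *segments*. For each segment $I$ let $T_I\in\mathcal G_w$ minimise $f(I,\cdot)$.

iii) Apply Lemma 3 to $\mathcal G_w$ and the orders $<_v$, where $v$ runs over the first vertices of the segments. Choose $T_1,T_2\in N$.

iv) Choose at most $2s$ segments $I$. Add their plants $T_I$, together with $T_1$ and $T_2$, to $A$, omitting $B$ if it occurs.

If $\mathcal G$ has at most $P$ different costs, the number of branches is at most
$$\bigl(P\,(D+10sQ)^{2r'}\,2^{2^{O(r')}}\bigr)^{Q}.\tag{4}$$

**Proposition 4.** *Let $A^*\subseteq\mathcal G$ with $|A^*|\le Q$. Suppose there is an $A^*$-partition with at most $r$ pieces and finite value $z$, where $\min\{|K|,z/\delta\}\le D$. Then some branch ends with*
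$$c(A)\le(2s+2)\,c(A^*),\qquad \operatorname{val}(A)\le z+10s\delta|A^*|.$$

**Proof.** List $A^*$ as $S_1,\dots,S_t$ in order of non-increasing cost. We find a branch such that, after $j$ rounds,

- $c(A)\le(2s+2)(c(S_1)+\dots+c(S_j))$, and
- there is an $(A\cup\{S_{j+1},\dots,S_t\})$-partition $\Pi$ with at most $r+5sj$ pieces and value at most $z+10s\delta j$.

This holds for $j=0$. For the next round put $S=S_{j+1}$ and choose $w=c(S)$. Then $\Pi$ is a $\mathcal G_w$-partition. Since $f\ge\delta$, there are at most $\min\{|K|,z/\delta+10sj\}$ cells, and the branch is not abandoned.

Consider each gap between two pieces of $\Pi$. If it lies between cells, choose it in step ii). Otherwise choose the ends of the cell containing it, except for ends of $K$. Now *every segment is either a single cell or contained in a piece of $\Pi$.*

In step iii) choose $T_1,T_2$ as given by Lemma 3 for $S$. Call a segment *exceptional* if $S$ crosses $T_1$ or $T_2$ inside it. There are at most $2s$ exceptional segments, and we choose them in step iv). On every other segment, one of $T_1,T_2$ is at least as high as $S$ throughout. The cost of $A$ grows by at most $(2s+2)w$.

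It remains to modify $\Pi$. First cut its pieces at the ends of the exceptional segments. Then replace the pieces inside each exceptional segment $I$ by the single piece $(I,T_I)$. This replacement does not increase the value. If $I$ is a cell, that follows from the optimality of the partition in step i) and the choice of $T_I$. Otherwise $I$ is by now a single piece, and it follows from the choice of $T_I$ alone.

Next cut at the gaps where $T_1$ and $T_2$ cross. Outside the exceptional segments, replace each label $S$ by the higher of $T_1,T_2$. By (2), this replacement does not increase the value either. We made at most $4s+s$ cuts, and by (3) each adds at most $2\delta$. The new partition has the required properties. ∎

## 4. Covering with arbitrary costs

We divide the plants into levels by cost and apply Proposition 4 at each level. There may be many levels, so we cannot afford a constant factor at each of them. The point of Proposition 4 is that its factor $2s+2$ multiplies only $c(A^*)$. The value $z$, which will represent all the lower levels, suffers only an additive error.

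Put $C=(2s+2)p+2$. Let $g$ be the least integer with $2^g\ge16Cspq^2$, and put $P=g2^g$.

**Rounding the costs**

Let $A^\circ$ be an optimal solution of $(L)$. By trying all plants, we may assume that we know its most expensive plant $B_0$. Delete all more expensive plants. If $c(B_0)=0$, opening all remaining plants is optimal. Otherwise scale $c$ and $d$ so that $c(B_0)=m$, and round each $c(T)$ up to one of $1,2,4,\dots$. This at most triples $c(A^\circ)$.

Next we use a shifting argument, as in [12]. For $o\in\{0,\dots,P-1\}$, multiply $c$ and $d$ by $2^o$. Then raise each cost $2^e$ with $(e\bmod P)\ge P-g$ to the next power of $2^P$. For random $o$, a given cost is raised with probability $2^{-g}$, and by a factor at most $2^g$. So for some $o$ the raising at most doubles $c(A^\circ)$. We try all values of $o$.

Put $w_i=2^{iP}$. A plant has *level* $i$ if $w_i\le c(T)<w_{i+1}$. The levels are $0,\dots,\ell-1$, with $\ell=O(\log m)$. Each level has at most $P$ different costs, and the different costs below level $i$ add up to less than $2^{-g}w_i$. Put
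$$\delta_i=q2^{-g}w_i.$$

**Plans**

A *strand* is a pair $(T,I)$ consisting of a plant and an interval. It has the cost and level of $T$, and it may serve the vertices of $I$. A *plan* is a set of strands.

For a plan $\sigma$, an interval $K$ and a plant $B$, let $c(\sigma,K)$ be the total cost of the strands meeting $K$, and put
$$d(\sigma,K,B)=\sum_{v\in K}\min\bigl(\{d(B,v)\}\cup\{d(T,v):(T,I)\in\sigma,\ v\in I\}\bigr).$$
The *value* of $\sigma$ for $(K,B)$ is $c(\sigma,K)+d(\sigma,K,B)$.

A plan is *thin* if each vertex lies in at most $q$ strands of each cost. If $\sigma$ is thin and has only levels below $i$, the strands containing any one vertex cost at most $\delta_i$ in total. So if a gap splits $K$ into $K_1,K_2$, then
$$c(\sigma,K_1)+c(\sigma,K_2)\le c(\sigma,K)+\delta_i.\tag{5}$$

Given $A\subseteq\mathcal F$ and an interval $J$, apply Lemma 2 separately to the plants of $A$ of each cost, and take all strands $(T,J_j)$ with $T\in A_j$. This gives a thin plan $\tau(A,J)$. It costs at most $p\,c(A)$ and serves each vertex of $J$ as cheaply as $A$ does.

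**A recursion for $(L)$**

We construct lists $\mathcal P_0,\dots,\mathcal P_\ell$, where $\mathcal P_i$ consists of thin plans with levels below $i$. The list $\mathcal P_0$ contains only the empty plan. Let $\varphi_i(J,B)$ be the least value for $(J,B)$ of a plan in $\mathcal P_i$. Put
$$Q=qP+2^{P+1},\qquad r=2spqQ,\qquad D=1+(8\ell+2)2^{P+g}.$$
The list $\mathcal P_{i+1}$ is obtained as follows.

i) Let $\mathcal G$ be level $i$, and put $\delta=\delta_i$ and $f(I,T)=\delta+\varphi_i(I,T)$. Lemma 1 a) gives (2), and (5) gives (3).

ii) For each interval $K$ and plant $B$, run the branching algorithm. For each set $A$ produced, find an optimal $A$-partition. For each of its pieces $(I,T)$, take a plan attaining $\varphi_i(I,T)$ and intersect its intervals with $I$. Unite these plans with $\tau(A,K)$. The result is thin, and its value for $(K,B)$ is at most
$$p\,c(A)+\operatorname{val}(A)-\delta.\tag{6}$$
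Let $\sigma_{K,B}$ be the best plan found.

iii) For each interval $J$ and plant $B$, find a partition of $J$ into intervals $K$ minimising the sum of the values of $\sigma_{K,B}$ for $(K,B)$. This is a shortest path problem. Put the union of these plans into $\mathcal P_{i+1}$.

Write $\theta_i=(1+1/(2\ell))^i$, so that $\theta_i<2$ for $i\le\ell$.

**Proposition 5.** *Let $0\le i\le \ell$. If $\sigma$ is any thin plan with levels below $i$, then for all $J$ and $B$,*
$$\varphi_i(J,B)\le\theta_i\bigl(C\,c(\sigma,J)+d(\sigma,J,B)\bigr).$$

**Proof.** This is clear for $i=0$. Assume it for $i$, and let $\sigma$ be thin with levels at most $i$. Let $\sigma^+$ consist of its strands of level $i$, and $\sigma^-$ of the others. Fix $J$ and $B$, and for intervals $K\subseteq J$ put
$$\Psi(K)=(C-1)\,c(\sigma^+,K)+C\,c(\sigma^-,K)+d(\sigma,K,B).$$
We may assume that $\Psi(J)$ is finite. Call $K$ *small* if it meets at most $Q$ strands of $\sigma^+$, and either $|K|=1$ or $\Psi(K)\le(4\ell+1)w_{i+1}$.

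**Claim 1.** *If $K$ is small, the value of $\sigma_{K,B}$ for $(K,B)$ is at most $\theta_i\Psi(K)$.*

**Proof.** Suppose $t$ strands of $\sigma^+$ meet $K$, and let $A^*$ be the set of their plants. Then $c^+=c(\sigma^+,K)$ is at least $c(A^*)$ and at least $tw_i$.

Partition $K$ into maximal intervals on which the highest member of $A^*\cup\{B\}$ is constant, and use that member as the label. Let this $A^*$-partition have $r_0$ pieces and value $z$. If $t=0$, then $r_0=1$. Otherwise Lemma 2 gives $r_0\le2spqt$. In both cases $r_0\le r$ and $r_0-1\le2spqt$.

On each piece $(I,T)$ we have $d(\sigma^-,I,T)\le d(\sigma,I,B)$. Apply the induction hypothesis to $\sigma^-$ on each piece, and use (5). This gives
$$z\le r_0\delta+\theta_i\bigl(C\,c(\sigma^-,K)+C(r_0-1)\delta+d(\sigma,K,B)\bigr).$$
The choice of $g$ ensures $((4C+2)spq+10s)\delta\le w_i$. Hence
$$z+10s\delta t\le\delta+c^++\theta_i\bigl(C\,c(\sigma^-,K)+d(\sigma,K,B)\bigr).\tag{7}$$
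In particular $z\le\delta+2\Psi(K)$. As $K$ is small, $\min\{|K|,z/\delta\}\le D$, and Proposition 4 applies. By (6) and (7), the value of $\sigma_{K,B}$ is at most
$$((2s+2)p+1)\,c^++\theta_i\bigl(C\,c(\sigma^-,K)+d(\sigma,K,B)\bigr)\le\theta_i\Psi(K).\quad∎$$

**Claim 2.** *There is a partition of $J$ into small intervals $K$ with*
$$\sum_K\Psi(K)\le\Bigl(1+\frac1{2\ell}\Bigr)\Psi(J)+c(\sigma^+,J).$$

**Proof.** A vertex lies in at most $qP$ strands of $\sigma^+$, so singletons are small. Take a partition into the fewest small intervals, say $t+1$. By (5), each of its $t$ cuts adds at most $C\delta_{i+1}\le w_{i+1}$ to the sum of $\Psi$.

Pairing consecutive parts gives at least $t/2$ disjoint intervals that are not small. Let $K$ be one of them. If $K$ meets more than $Q$ strands of $\sigma^+$, at least $2^{P+1}$ of them begin in $K$, and these cost at least $2w_{i+1}$. There are therefore at most $c(\sigma^+,J)/(2w_{i+1})$ intervals of this kind.

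Otherwise $\Psi(K)>(4\ell+1)w_{i+1}$. Strands beginning before $K$ contribute at most $w_{i+1}$ to $\Psi(K)$. So service costs in $K$ and strands beginning in $K$ contribute at least $4\ell w_{i+1}$. There are at most $\Psi(J)/(4\ell w_{i+1})$ intervals of this kind.

Thus $tw_{i+1}\le c(\sigma^+,J)+\Psi(J)/(2\ell)$, as required. ∎

By step iii) and the two claims,
$$\varphi_{i+1}(J,B)\le\theta_{i+1}\bigl(\Psi(J)+c(\sigma^+,J)\bigr)=\theta_{i+1}\bigl(C\,c(\sigma,J)+d(\sigma,J,B)\bigr).\quad∎$$

**Theorem 6.** *For instances of $(L)$ or $(C)$ with fork number at most $k$, a solution of cost at most $2^{O(k)}$ times the optimum can be found deterministically. The running time is a function of $k$ times a polynomial in the input size, whose degree does not depend on $k$.*

**Proof.** Open $B_0$ and the plants of a plan attaining $\varphi_\ell(V,B_0)$. Apply Proposition 5 to $\tau(A^\circ,V)$. Apart from common scaling, the rounding increased $c(A^\circ)$ by a factor at most 6 and decreased no cost. In the original costs our solution therefore costs at most
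$$(12Cp+1)\,c(A^\circ)+2\,d(A^\circ),$$
and $12Cp+1=2^{O(k)}$.

For the running time, fix $k$ and let $m\to\infty$. The bound on $q$ gives $P=o(\log\log\log m)$. Hence $Q$ and $r'$ are at most $(\log\log m)^{o(1)}$, and $D\le(\log m)^{1+o(1)}$. The logarithm of (4) is then at most $(\log m)^{o(1)}$. So (4), which also bounds the factor $2^{2^{O(t)}}$ in our uses of Lemma 3, is at most a function of $k$ times $m$.

Each list $\mathcal P_i$ has at most $n^2m$ plans, each with at most $qP\ell n$ strands. All other operations take time polynomial in these quantities and the input size. ∎

## 5. The linear programming relaxation

From now on we consider $(C)$ with unit costs. The parameters introduced in Sections 2–4 are no longer needed, and we reuse their letters.

Hart and Sharir [11] proved that the maximum length of a word on $t$ letters, with no two equal adjacent letters and no subsequence $ababa$, is $\Theta(t\alpha(t))$. We need the following consequence.

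**Lemma 7.** *For all integers $W\ge2$ and $\Delta\ge1$ there are $N$ letters, with $\alpha(N)=O(W^2\Delta)$, and a sequence of at least $N\Delta/(2W)$ sets of $W$ letters, called blocks, such that*

a) *each letter lies in at most $\Delta$ blocks;*

b) *for distinct letters $a,b$, no five blocks, taken in order, contain $a,b,a,b,a$ respectively.*

**Proof.** Take a word as above on $t$ letters, of length at least $4W^2\Delta t$, with $\alpha(t)=O(W^2\Delta)$. A factor with at most $W$ distinct letters has length at most $1+3\binom W2\le2W^2$. Cutting greedily into longest such factors therefore gives at least $2\Delta t$ factors. All but the last have exactly $W$ distinct letters. Use the letter sets of the first $\Delta t$ factors as blocks.

For each letter, divide the blocks containing it into consecutive groups of $\Delta$, the last group possibly smaller. Replace it by a different new letter in each group. Then a) and b) hold, and $N\le t+Wt\le2Wt$. Since $W\le t$, we have $\alpha(N)\le\alpha(t)+O(1)$. ∎

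Suppose we make one *point* for each block and put it into some of the letters of that block. Letters thus become sets of points. Arrange the points on a path in the order of their blocks. By b), the two differences of any two letters are separated by three edges.

To obtain subtrees, attach a pendant leaf to every point. Represent a letter by the whole path together with the pendant leaves of its points. This family has fork number at most 3.

We choose the points at random. Random constructions were used by Kupavskii, Mustafa and Pach [13] to show that the bounds of [8] are tight for general set systems.

**Theorem 8.** *For arbitrarily large $m$ there are unit cost instances of $(C)$, with $m$ subtrees and fork number at most $3$, whose optimum is $\Omega(\log\alpha(m))$ times the optimum of the linear programming relaxation.*

**Proof.** Apply Lemma 7 with $W=2j$ and $\Delta=8j4^j$. The number $b$ of blocks is at least $N\Delta/(4j)=2\cdot4^jN$. Independently for each block, put its point into $j$ of its letters, chosen uniformly at random. Then $x\equiv1/j$ is a fractional cover of value $N/j$.

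Fix a set $X$ of at most $N/8$ letters. It has at most $N\Delta/8\le bj/2$ incidences with blocks, so at least half of the blocks contain at most $j$ of its letters. In each such block, $X$ misses the point with probability at least $\binom{2j}j^{-1}\ge4^{-j}$. Hence $X$ is a cover with probability at most $\exp(-4^{-j}b/2)\le \exp(-N)$.

There are at most $2^N$ sets $X$, so for some outcome every cover has more than $N/8$ members. The gap is then at least $j/8$. Finally, $m=N$ and $\alpha(N)=O(j^34^j)$. ∎

## 6. Hardness of approximation

We use a gadget of fork number at most 3 that has many disjoint covers, but in which every cover contains a large part of one of a few small sets. Write $[t]=\{1,\dots,t\}$.

**Lemma 9.** *For all positive integers $\beta,D$ and every $\zeta>0$ there are an integer $\mu$, a path of points, and sets of points, called letters, indexed by $(b,e,i)\in[\beta]\times[D]\times[\mu]$. The two differences of any two letters are separated by three edges. There is also a collection of at most $\exp(\zeta\mu)$ sets of letters, called kernels. These satisfy:*

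a) *for each $b$, the letters with first index $b$ cover all points;*

b) *for each kernel there is a probability distribution $y$ on $[\beta]$ such that, for all $b,e$, the kernel has at most $y(b)\mu$ letters $(b,e,\cdot)$;*

c) *every set of letters covering all points contains at least $D\mu/128$ letters of some kernel.*

**Proof.** Let $W$ be large in terms of $\beta,D,\zeta$, and put $\Delta=32W\beta D2^\beta$. Apply Lemma 7 with blocks of size $2W\beta D$. Give each of the $N$ letters an independent uniform *type* $(b,e)$.

By Chebyshev's inequality, a given block has at least $W$ letters of every type with probability at least $0.9$. Also, with probability at least $0.9$, no type has more than $\mu=\lfloor2N/(\beta D)\rfloor$ letters. So we can fix the types so that the second event holds and at least half of the blocks satisfy the first.

Keep these blocks, and trim each to exactly $W$ letters of every type. Add letters lying in no block until every type has exactly $\mu$ letters. We have $\mu\ge W$, and the number $b_0$ of blocks satisfies
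$$\mu\Delta/(16W)\le b_0\le\mu\Delta/W.$$

The $DW$ letters of a block that have first index $b$ form a *window with label $b$*. Put the point of each block into one uniformly random letter from each of its $\beta$ windows, all choices being independent. This gives a).

Say that a set $X$ of letters *fills* a window if it contains at least half of it. If $X$ fills no window of a block, it misses the point of that block with probability at least $2^{-\beta}$. If this is so for at least half of the blocks, then $X$ is a cover with probability at most
$$\exp(-2^{-\beta}b_0/2)\le\exp(-\beta D\mu).$$
There are $2^{\beta D\mu}$ sets $X$. We can thus fix the points so that every cover fills a window in at least half of the blocks.

Let the kernels be the unions of at most $h=\lfloor\mu/W\rfloor$ windows. If a kernel uses $h_b$ windows with label $b$, any distribution with $y(b)\ge h_bW/\mu$ for all $b$ proves b). There are at most $2\beta\Delta h$ windows, and hence at most $(6\beta\Delta)^h$ kernels. Since $\Delta$ is linear in $W$, this is at most $\exp(\zeta\mu)$ for large $W$.

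For c), let $X$ be a cover, and start with $Z=\emptyset$. While fewer than $h$ windows have been chosen, add to $Z$ a filled window having at least $DW/4$ letters of $X\setminus Z$, if there is one. If we choose $h$ windows, then $|X\cap Z|\ge hDW/4\ge D\mu/8$. Otherwise every filled window has at least $DW/4$ letters of $X\cap Z$. Counting incidences with blocks gives
$$\Delta|X\cap Z|\ge (b_0/2)(DW/4)\ge\Delta D\mu/128.\quad∎$$

We reduce from *label cover*. An instance is a bipartite graph with sides $U,U'$ and edge set $E$, regular on each side, together with a map $\pi_e:\Sigma\to[\beta]$ for each edge $e$. Labels $a_u\in\Sigma$ $(u\in U)$ and $b_v\in[\beta]$ $(v\in U')$ satisfy $e=uv$ if $\pi_e(a_u)=b_v$.

We use the following consequence of the PCP theorem [3] and parallel repetition [16]; see [10] for the regular form. There is an absolute constant $\eta$ such that, for every $0<\varepsilon<1/2$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\varepsilon$ can. Here $|\Sigma|\le\varepsilon^{-\eta}$, while $\beta$ and the degree $D$ of the vertices in $U'$ depend only on $\varepsilon$.

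**Theorem 10.** *There is a constant $c_0>0$ with the following property. For every sufficiently large fixed $k$, unit cost instances of $(C)$ with fork number at most $k$ cannot be approximated within $c_02^k/k$ in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** Put $h=k-4$ and $p=2^h$, and assume $p\ge512$. Take a label cover instance with $\varepsilon=p^{-4}$. Apply Lemma 9 with its $\beta,D$ and with $\zeta=1/(2p^2)$. The gadget depends only on $k$.

*The tree.* Put $H=2|\Sigma|^2|E|\mu p^4$. Take a rooted tree of depth $h$ whose nodes at depth $j<h$ have $N_j$ children, where
$$N_{h-1}=H,\qquad N_j=HN_{j+1}\cdots N_{h-1}.$$
Its nodes at depth $h$ are called *addresses*. The set $\Omega$ of addresses has size $H^{p-1}$, which is polynomial for fixed $k$.

For each $\omega\in\Omega$ and $v\in U'$ take a copy of the gadget, identifying $[D]$ with the edges at $v$. Join the copies belonging to $\omega$ end to end into one path, and attach an end of this path to $\omega$. The letters are now indexed by quadruples $(\omega,b,e,i)$ with $e\in E$. Put $n_0=|\Omega||E|\mu$.

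As before, attach a pendant leaf to every point. We represent a set of points by the subtree consisting of their pendant leaves and all vertices that are not pendant leaves.

*The family.* Every letter is a member of $\mathcal F$. In addition, for each $u\in U$ and $a\in\Sigma$, we generate
$$M=\Bigl\lceil\frac{n_0\ln p}{p|U|}\Bigr\rceil\le\frac{2n_0\ln p}{p|U|}$$
independent random *bundles*, as follows. Starting at the root, each selected node of depth less than $h$ selects two distinct children uniformly at random. This gives a binary tree containing $p$ addresses. For each of these addresses $\omega$, choose independently a uniform edge $e$ at $u$ and a uniform $i\in[\mu]$. The bundle is the union of the $p$ letters $(\omega,\pi_e(a),e,i)$. There are at most $|\Sigma|n_0$ bundles in all.

Two bundles *clash* if their binary trees have a common node with the same two selected children. Discard every bundle involved in a clash, and put the others into $\mathcal F$.

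There are $n_j=N_0\cdots N_{j-1}$ nodes at depth $j$, and a bundle selects each with probability $2^j/n_j$. Two given bundles therefore clash with probability at most
$$\sum_{j<h}\frac{4^j}{n_j\binom{N_j}2}\le\sum_{j<h}\frac{4^{j+1}}{H|\Omega|}\le\frac{2p^2}{H|\Omega|}.$$
By the choice of $H$, the expected number of discarded bundles is at most $n_0/p^2$.

**Claim 1.** *The fork number is at most $k$.*

**Proof.** The common nodes of two surviving bundles $S,T$ form a path starting at the root. Delete the edges from this path to the other nodes selected by $S$. If the path ends before depth $h$, there are at most $h+1$ such edges, and they separate the two differences.

If the path ends at an address, there are $h$ such edges. Delete also the edge joining this address to its path of points. On that path $S$ and $T$ are single letters, so three more edges suffice. The total is at most $h+4$.

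If $S$ is a single letter, these last four edges suffice for any $T$. ∎

**Claim 2.** *If all edges can be satisfied, then with probability at least $3/4$ there is a cover of size at most $(2\ln p+8)n_0/p$.*

**Proof.** Fix a satisfying labelling. By Lemma 9 a), the $n_0$ letters $(\omega,b_v,uv,i)$ cover all points. Each is used by a given bundle of $(u,a_u)$ with probability $p|U|/n_0$. It is therefore used by none of these $M$ bundles with probability at most $1/p$.

Take the surviving bundles of all pairs $(u,a_u)$. The expected number of the above letters not used by them is at most $n_0/p+p\cdot n_0/p^2=2n_0/p$. With probability at least $3/4$ it is at most $8n_0/p$. Add these letters singly. ∎

Put $\kappa=\lceil4\eta\rceil+3$.

**Claim 3.** *If at most a fraction $\varepsilon$ of the edges can be satisfied, then with probability at least $3/4$ every cover has size at least $n_0/(256\kappa)$.*

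**Proof.** Fix a kernel in each copy of the gadget, and let $Z$ be their union. Let $y_{\omega,v}$ be the distributions given by Lemma 9 b). Define
$$\rho(\omega,u)=\max_{a\in\Sigma}\frac1{\deg u}\sum_{e=uv\in E}y_{\omega,v}(\pi_e(a)).$$
For fixed $\omega$, label each $v$ at random according to $y_{\omega,v}$, and each $u$ by a maximising $a$. This shows that the average of $\rho(\omega,u)$ over $u$ is at most $p^{-4}$.

Call $(\omega,u)$ *bad* if $\rho(\omega,u)>p^{-2}$. At most a fraction $p^{-2}$ of the pairs are bad. Obtain $Z'$ from $Z$ by removing the letters $(\omega,b,uv,i)$ with $(\omega,u)$ bad. For each pair $(\omega,e)$ the set $Z$ has at most $\mu$ letters, so $|Z\setminus Z'|\le n_0/p^2$.

Call a bundle *rich* if it uses at least $\kappa$ letters of $Z'$. Given its addresses, the letters of a bundle are independent, and each lies in $Z'$ with probability at most $p^{-2}$. So a bundle is rich with probability at most $p^\kappa p^{-2\kappa}$. The expected number of rich bundles, before any are discarded, is at most $|\Sigma|n_0p^{-\kappa}\le n_0/p^3$. By Chernoff's bound, the probability that there are at least $n_0/p^2$ of them is at most $\exp(-n_0/p^2)$.

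The kernels can be chosen in at most $\exp(\zeta\mu|\Omega||U'|)\le\exp(n_0/(2p^2))$ ways, and $n_0\ge p^4$. So with probability at least $3/4$, every choice of kernels has fewer than $n_0/p^2$ rich bundles.

Assume this, and consider any cover. The letters used by its members cover every copy of the gadget. By Lemma 9 c), for a suitable choice of kernels they include at least $n_0/128$ letters of $Z$. At most $n_0/p^2$ of these lie outside $Z'$, and at most $n_0/p$ are used by rich bundles. At least $n_0/256$ remain, and each member of the cover uses fewer than $\kappa$ of the remaining ones. ∎

The bounds in Claims 2 and 3 have ratio $p/(256\kappa(2\ln p+8))=\Omega(2^k/k)$. An algorithm with a smaller approximation ratio would solve the label cover problem in randomised polynomial time with bounded error. ∎

## 7. Further observations

The *shadow* of a function $g$, defined on a closed interval $I$ that may be unbounded, is the region $\{(x,y):x\in I,\ y\le g(x)\}$.

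**Corollary 11.** *Fix $t$. Consider finitely many points in the plane and weighted shadows of continuous functions, any two of which agree at no more than $t$ arguments. Given the incidences and the horizontal order of the points, a cover by shadows of weight at most $2^{O(t+1)}$ times the minimum can be found in polynomial time.*

**Proof.** Arrange the points on a path in horizontal order. On each vertical line, any two shadows are nested. The direction of nesting reverses only where the functions agree or a domain ends. The corresponding instance of $(L)$ thus has fork number at most $t+4$, and Theorem 6 applies. ∎

This covers the shadows of line segments and of polynomials of fixed degree. Ordering the points by angle gives a constant ratio in the same way for triangles, or ellipses, having a common interior point. The families in Theorem 8 are abstract, and we do not know whether segments alone can produce an unbounded gap.

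We have made no attempt to optimise the constants, and the algorithm is not practical. The base of the exponential in the approximation threshold remains to be determined: Theorem 10 shows that it is at least 2 unless $\mathrm{NP}\subseteq\mathrm{BPP}$, while the proof of Theorem 6 gives $2^{16}$. We also leave open whether the integrality gap is bounded for fork number 2.

## References

[1] E. Ackerman, B. Keszegh and D. Pálvölgyi, Coloring hypergraphs defined by stabbed pseudo-disks and ABAB-free hypergraphs, arXiv:1902.08468 (2019).

[2] N. Alon, G. Brightwell, H. A. Kierstead, A. V. Kostochka and P. Winkler, Dominating sets in $k$-majority tournaments, *Journal of Combinatorial Theory B*, **96** (2006), 374–387.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *Journal of the ACM*, **45** (1998), 501–555.

[4] A. Banik, R. Raman and S. Ray, Geometric optimization parameterized by piercing complexity, arXiv:2609.30829 (2026).

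[5] I. Bárány, J. Edmonds and L. A. Wolsey, Packing and covering a tree by subtrees, *Combinatorica*, **6** (1986), 221–233.

[6] I. Bárány and J. Lehel, Covering with Euclidean boxes, *European Journal of Combinatorics*, **8** (1987), 113–119.

[7] T. M. Chan and E. Grant, Exact algorithms and APX-hardness results for geometric packing and covering problems, *Computational Geometry*, **47** (2014), 112–124.

[8] T. M. Chan, E. Grant, J. Könemann and M. Sharpe, Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling, *Proceedings of SODA* (2012), 1576–1585.

[9] K. L. Clarkson and K. Varadarajan, Improved approximation algorithms for geometric set cover, *Discrete and Computational Geometry*, **37** (2007), 43–58.

[10] U. Feige, A threshold of $\ln n$ for approximating set cover, *Journal of the ACM*, **45** (1998), 634–652.

[11] S. Hart and M. Sharir, Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes, *Combinatorica*, **6** (1986), 151–177.

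[12] D. S. Hochbaum and W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, *Journal of the ACM*, **32** (1985), 130–136.

[13] A. Kupavskii, N. H. Mustafa and J. Pach, New lower bounds for $\varepsilon$-nets, *Proceedings of SoCG* (2016).

[14] G. Nivasch, Improved bounds and new techniques for Davenport–Schinzel sequences and their generalizations, *Journal of the ACM*, **57** (2010).

[15] D. Pálvölgyi and A. Gyárfás, Domination in transitive colorings of tournaments, *Journal of Combinatorial Theory B*, **107** (2014), 1–11.

[16] R. Raz, A parallel repetition theorem, *SIAM Journal on Computing*, **27** (1998), 763–803.

[17] K. Varadarajan, Weighted geometric set cover via quasi-uniform sampling, *Proceedings of STOC* (2010), 641–648.
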